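\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rinit}{R_{\mathrm{init}}}

\title{A Short Regret Analysis for Graph Feedback Bandits\\ with Similar Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits in which pulling an arm reveals the rewards of all arms with means within $\epsilon$ of its own. Qi, Fei and Zhu introduced this model and bounded the regret of their Double-UCB algorithm, relying on the layering analysis of UCB-N and on a theorem about claw-free graphs. We give a short proof whose only outside ingredient is Hoeffding's inequality. Every neighborhood is a union of two cliques, and near the best arm the $s$-th pull in a clique costs $O(\sqrt{\log T/s})$. Summing over $s$ gives the leading term $48\log(\sqrt2T)/\Delta_{\min}$, one logarithm below the original. The original inequality follows, with all its constants, whenever the means lie in $[0,1]$. For subGaussian rewards with arbitrary means it follows once the cost of initialization is added, and we show that it can fail without that cost.
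\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner pulls one arm per round and competes with the arm of largest mean reward. With graph feedback, a pull also reveals the rewards of neighboring arms, so the regret can be small even when the arms are numerous.

\citet{qi2024} studied the graph that joins two arms when their means differ by less than $\epsilon$. Their main upper bound (Theorem 4.3 of the arXiv version) concerns an algorithm called Double-UCB. In the notation of Section~\ref{sec:model}, it states that the regret $R_T$ is at most
\begin{equation}\label{eq:B}
B:=32H\log^2(\sqrt2T)
+8\Big(\log(2\gamma(G))+\frac{\pi^2}{3}\Big)\frac{\log(\sqrt2T)}{\epsilon}
+\Delta_{\max}+4\epsilon+1 .
\end{equation}
Here $\gamma(G)$ is the domination number and $H$ is a sum of inverse gaps near the best arm. The first term is imported from a theorem of \citet{lykouris2020} on arbitrary feedback graphs. The proof of that theorem sorts the pulls into layers of independent sets and then groups the gaps into dyadic phases.

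We prove the bound directly, with neither layers nor phases. The paper makes three contributions.
\begin{enumerate}
\item We give a self-contained analysis of Double-UCB (Theorem~\ref{thm:main}). The imported theorem is replaced by the inequality $\sum_{s\le r}s^{-1/2}\le2\sqrt r$. The graph theory is replaced by the fact that an interval has two halves.
\item We deduce \eqref{eq:B} with its stated constants (Corollary~\ref{cor:original}). The same computation lowers the gap-free rate from $\sqrt T\log T$ to $\sqrt{T\log T}$ (Corollary~\ref{cor:free}).
\item We account for the rounds in which the algorithm first observes each arm. Their cost fits inside \eqref{eq:B} if $\Delta_{\max}^2\le\log(2T^2)$, which always holds for rewards in $[0,1]$. Without some such condition the inequality $R_T\le B$ is false, and our condition is sharp up to a constant factor (Remark~\ref{rem:init}).
\end{enumerate}

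\section{Related Works}

Feedback graphs are due to \citet{mannor2011}. In the stochastic case, \citet{caron2012} introduced UCB-N and used the fact that $s$ pulls in a clique give $s$ observations of each of its arms. They charge every pull the largest gap in the clique $C$, which gives a term of order $\log T\cdot\max_{i\in C}\Delta_i/\min_{i\in C}\Delta_i^2$. \citet{lykouris2020} used layering to obtain an inverse-linear dependence on the gaps, at the price of a second factor $\log T$. \citet{mehta2023} reduced that factor to $\log_2\alpha+3$, where $\alpha$ is the independence number, by adding a finer summation to the layering argument. His result already gives a single logarithm for UCB-N when $\alpha\le2$. Our improved rate is therefore to be expected, and our contribution is the direct proof.

Graphs defined by closeness of means are unit interval graphs. \citet{xu2018} used them as side information about the arms, and \citet{qi2024} used them as feedback graphs. The analysis of Double-UCB in the latter paper combines the counting argument of \citet{auer2002}, the theorem of \citet{lykouris2020}, and the theorem of \citet{allan1978} on domination in claw-free graphs. The extended version \citep{qi2025} follows the same outline and retains the $\log^2T$ term. We know of no other proof.

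Several of our steps come from these works. The division of the rounds according to the selected member of the independent set is that of \citet{qi2024}, as is the harmonic sum over its inferior members. They also cut a neighborhood into two cliques, in their analysis of a different algorithm, Conservative UCB. We combine this cut with the observation of \citet{caron2012}, but charge each pull its own confidence width. Summing widths in this way is a standard device for optimistic algorithms; see, for example, \citet{russo2014}.

\section{Problem Formulation}\label{sec:model}

There are $K\le T$ arms and $T$ rounds. The reward vectors $X_1,X_2,\dots$ are i.i.d., and arm $i$ has mean $\mu(i)$. Rewards are $\frac12$-subGaussian:
\[
\mathbb E\,e^{\theta(X_t(i)-\mu(i))}\le e^{\theta^2/8}\qquad\text{for all }\theta\in\mathbb R .
\]
This includes rewards in $[0,1]$ \citep{hoeffding1963}. Fix $\epsilon>0$. In the graph $G$, the neighborhood of arm $i$ is
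\[
N_i=\{j:|\mu(i)-\mu(j)|<\epsilon\}.
\]
In round $t$ the learner chooses an arm $i_t$ on the basis of the past and sees $X_t(j)$ for all $j\in N_{i_t}$. We write $O_t(i)$ and $\bar\mu_t(i)$ for the number and the average of the observations of arm $i$ before round $t$.

Let $i^*$ be an arm of largest mean and let $\Delta_i=\mu(i^*)-\mu(i)$. The largest gap is $\Delta_{\max}$, and the smallest positive gap is $\Delta_{\min}$ (infinite if there is none). The regret is
\[
R_T=\mathbb E\Big[\sum_{t=1}^T\Delta_{i_t}\Big].
\]

A set of arms is a \emph{clique} if any two of them are adjacent, \emph{independent} if no two are adjacent, and \emph{dominating} if their neighborhoods cover all arms. The least size of a dominating set is $\gamma(G)$. Let $\mathcal I(i^*)$ be the family of independent dominating sets of the subgraphs induced on $N_i$, for $i\in N_{i^*}$. The quantity $H$ in \eqref{eq:B}, and the quantity $h$ that we use in its place, are
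\[
H=\max_{I\in\mathcal I(i^*)}\sum_{i\in I\setminus\{i^*\}}\frac1{\Delta_i},
\qquad
h=\begin{cases}1/\Delta_{\min}&\text{if }\Delta_{\min}<\epsilon,\\ 0&\text{otherwise,}\end{cases}
\]
with $1/0=\infty$. Since $N_{i^*}$ is a clique, each of its singletons belongs to $\mathcal I(i^*)$. Hence $h\le H$.

\section{Stationary Environments}

We first record what is needed about the graph. We then recall the algorithm and state the regret bounds. Complete proofs are in the appendix.

\begin{proposition}\label{prop:graph}
Every neighborhood is a disjoint union of two cliques, one possibly empty. If $a_0,\dots,a_m$ is an independent dominating set, listed by decreasing mean, then
\[
m+1\le2\gamma(G),\qquad i^*\in N_{a_0},\qquad d_k:=\mu(a_0)-\mu(a_k)\ge k\epsilon .
\]
\end{proposition}

\subsection{Double-UCB}

As in the theorem of \citet{qi2024}, the confidence parameter is $\delta=1/T$. The index of arm $i$ is
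\[
U_t(i)=\bar\mu_t(i)+\sqrt{L/O_t(i)},\qquad L=\log(\sqrt2T/\delta)=\log(\sqrt2T^2).
\]
The algorithm has two stages.
\begin{enumerate}
\item \textbf{Initialization.} While some arm is unobserved, pull any such arm and add it to an initially empty set $\mathcal I$.
\item \textbf{Main rounds.} In each remaining round, select $j_t\in\arg\max_{j\in\mathcal I}U_t(j)$ and pull $i_t\in\arg\max_{i\in N_{j_t}}U_t(i)$. Ties are broken arbitrarily.
\end{enumerate}
Initialization takes at most $K$ rounds and produces an independent dominating set $\mathcal I$. Its regret is
\[
\Rinit=\mathbb E\Big[\sum_{a\in\mathcal I}\Delta_a\Big].
\]

\subsection{Regret Analysis of Double-UCB}

Throughout, let
\[
\lambda=8\log(\sqrt2T)=4\log(2T^2),\qquad\text{so that }4L\le\lambda .
\]

\begin{theorem}\label{thm:main}
For $\frac12$-subGaussian rewards, the regret of Double-UCB satisfies
\[
R_T\le\Rinit+6\lambda h+\big(\log(2\gamma(G))+3\big)\frac\lambda\epsilon+\frac{\Delta_{\max}}T .
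\]
\end{theorem}

\noindent\textbf{Proof sketch.}
With high probability, an arm observed $s$ times never has a higher index than an arm whose mean is larger by more than $\sqrt{\lambda/s}$. Hence an inferior member $a_k$ of $\mathcal I$ is selected at most $\lambda/d_k^2$ times. When $a_0$ is selected, the pulled arm competes with $i^*$ and lies in one of two cliques. The $s$-th suboptimal pull in either clique costs at most $\sqrt{\lambda/s}$, and such pulls stop once this quantity falls below $\Delta_{\min}$. Each clique therefore costs at most $2\lambda/\Delta_{\min}$.

\medskip
Comparing constants gives the original bound.

\begin{corollary}\label{cor:original}
Let $B$ be as in \eqref{eq:B}. Every instance satisfies $R_T\le B+\Rinit$. If $\Delta_{\max}^2\le\log(2T^2)$, and in particular if the means lie in $[0,1]$, then $R_T\le B$.
\end{corollary}

The proof of the theorem also contains a gap-free bound. The corresponding term in \citet{qi2024} is $16\sqrt T\log(\sqrt2T)$.

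\begin{corollary}\label{cor:free}
Theorem~\ref{thm:main} remains true with $6\lambda h$ replaced by $9\sqrt{T\log(\sqrt2T)}$.
\end{corollary}

\begin{remark}\label{rem:init}
\citet{qi2024} state $R_T\le B$ for subGaussian rewards without restricting the means. This cannot hold in general, because initialization pulls every isolated arm. Fix $T\ge4$ and $\epsilon=1$, and take Gaussian arms of variance $1/4$ with means $0,-\frac12,-M,-2M$, where $M\ge2$. Then $R_T\ge3M$. But $H=2$ and $\gamma(G)=3$, so $B-2M$ does not depend on $M$. Thus $R_T>B$ for large $M$.

The threshold in Corollary~\ref{cor:original} has the right order. For $T\ge6$, put $\ell=\log(\sqrt2T)>1$ and $\epsilon=3\sqrt\ell$, and take six arms with means $0,-\epsilon,\dots,-5\epsilon$. All are isolated, so $H=0$ and $\gamma(G)=6$. Since $8(\log12+\pi^2/3)<47$,
\[
B<47\ell/\epsilon+9\epsilon+1<15\epsilon\le R_T ,
\]
although $\Delta_{\max}^2=225\ell=O(\log T)$.
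\end{remark}

\section{Conclusion}

The regret bound for Double-UCB follows from one confidence event and a count of observations. Since a neighborhood in the similarity graph consists of two cliques, the analysis for general feedback graphs is not needed. The direct argument also removes a logarithmic factor and shows when the cost of initialization must be stated separately.

\appendix

\section{Facts and Lemmas}

We use Hoeffding's inequality in its subGaussian form. If $\bar Y$ is the average of $s$ independent $\frac12$-subGaussian variables of mean $\mu$, then $\mathbb P(|\bar Y-\mu|>x)\le2e^{-2sx^2}$ for all $x>0$.

\begin{lemma}\label{lem:conf}
With probability at least $1-T^{-2}$, for all main rounds $t$ and all arms $i,i'$,
\begin{equation}\label{eq:compare}
U_t(i)\ge U_t(i')\quad\Longrightarrow\quad\mu(i')-\mu(i)\le\sqrt{\lambda/O_t(i)} .
\end{equation}
\end{lemma}

\begin{proof}
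Whether an arm is observed in round $t$ is decided before $X_t$ is drawn. Its successive observations, continued by fresh draws after round $T$, are therefore i.i.d. The average of the first $s$ differs from the mean by more than $\sqrt{L/s}$ with probability at most $2e^{-2L}=T^{-4}$. Take a union bound over the $K\le T$ arms and over $s\le T$. Outside an event of probability at most $T^{-2}$, the hypothesis of \eqref{eq:compare} then gives
\[
\mu(i')\le U_t(i')\le U_t(i)\le\mu(i)+2\sqrt{L/O_t(i)}\le\mu(i)+\sqrt{\lambda/O_t(i)} .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:graph}}

The set $N_j$ consists of the arms with means in $(\mu(j)-\epsilon,\mu(j))$ and those with means in $[\mu(j),\mu(j)+\epsilon)$. Both parts are cliques. Hence $2\gamma(G)$ cliques cover $G$, and each contains at most one $a_k$. Some $a_k$ has mean greater than $\mu(i^*)-\epsilon$, so $a_0$ does too. Finally, consecutive arms $a_k$ are not adjacent, so their means differ by at least $\epsilon$. \qed

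\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Initialization contributes $\Rinit$. By Lemma~\ref{lem:conf}, the main rounds of runs on which \eqref{eq:compare} fails contribute at most $T^{-2}\cdot T\Delta_{\max}$. Fix a run on which \eqref{eq:compare} holds, and consider only its main rounds. List $\mathcal I$ as $a_0,\dots,a_m$ as in Proposition~\ref{prop:graph}, and put $g=\Delta_{a_0}<\epsilon$.

\paragraph{Rounds with $j_t\ne a_0$.}
For $k\ge1$, let $n_k$ be the number of rounds with $j_t=a_k$, and let $n=\sum_{k\ge1}n_k$. The arm $a_k$ is observed during initialization and in each of these $n_k$ rounds, because $i_t\in N_{a_k}$. In the last of them, if there is one, $O_t(a_k)\ge n_k$ and $U_t(a_k)\ge U_t(a_0)$. So \eqref{eq:compare} gives $n_k\le\lambda/d_k^2$. Each of these rounds costs at most $g+d_k+\epsilon$. Using $d_k\ge k\epsilon$, $m<2\gamma(G)$ and $\sum_kk^{-2}<2$, we get $n\le2\lambda/\epsilon^2$ and a total cost of at most
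\begin{equation}\label{eq:outer}
\sum_{k=1}^m n_k(g+d_k+\epsilon)
\le gn+\frac\lambda\epsilon\sum_{k=1}^m\Big(\frac1k+\frac1{k^2}\Big)
\le gn+\big(\log(2\gamma(G))+3\big)\frac\lambda\epsilon .
\end{equation}

\paragraph{Rounds with $j_t=a_0$.}
Split $N_{a_0}$ into cliques $C_1$ and $C_2$. For $c\in\{1,2\}$, let $r_c$ be the number of these rounds that pull a suboptimal arm of $C_c$, and let $S_c$ be their total cost. In the $s$-th such round, $i_t$ has been observed during initialization and in the $s-1$ earlier ones, so $O_t(i_t)\ge s$. Also $U_t(i_t)\ge U_t(i^*)$, because $i^*\in N_{a_0}$. By \eqref{eq:compare},
\[
\Delta_{\min}\le\Delta_{i_t}\le\sqrt{\lambda/s} .
\]
Summing over $s$, and then using the case $s=r_c$ if $r_c>0$, gives
\begin{equation}\label{eq:inner}
S_c\le2\sqrt{\lambda r_c}\le2\lambda/\Delta_{\min} .
\end{equation}

It remains to check that $gn+S_1+S_2\le6\lambda h$. If $\Delta_{\min}<\epsilon$, then $gn\le2\lambda/\epsilon\le2\lambda h$, and \eqref{eq:inner} bounds the other two terms. Otherwise no gap lies in $(0,\epsilon)$. Then $g=0$ and every arm of $N_{a_0}$ is optimal, so all three terms vanish. \qed

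\section{Proof of Corollary~\ref{cor:original}}

In terms of $\lambda$,
\[
B=\tfrac12\lambda^2H+\big(\log(2\gamma(G))+\tfrac{\pi^2}3\big)\frac\lambda\epsilon+\Delta_{\max}+4\epsilon+1 .
\]
The first assertion follows from the inequality
\begin{equation}\label{eq:slack}
R_T-\Rinit\le B-\epsilon-\frac{\lambda}{4\epsilon},
\end{equation}
which we now check. For $T\ge4$ it follows from Theorem~\ref{thm:main}, since $\lambda\ge12$, $h\le H$ and $\pi^2/3>3+\frac14$. For $T\le3$, either there is at most one main round, or there are two and $|\mathcal I|=1$, which forces $\Delta_{\max}<2\epsilon$. In both cases the main rounds cost at most $\Delta_{\max}+2\epsilon$, and \eqref{eq:slack} holds again.

By Proposition~\ref{prop:graph}, $\Delta_{a_0}<\epsilon$ and $m\epsilon\le d_m\le\Delta_{\max}$. Hence $\Rinit\le\epsilon+\Delta_{\max}^2/\epsilon$. If $\Delta_{\max}^2\le\log(2T^2)=\lambda/4$, then \eqref{eq:slack} gives $R_T\le B$. Means in $[0,1]$ satisfy this condition, because $\log(2T^2)>1$ for $T\ge2$, while $T=1$ forces $K=1$ and $\Delta_{\max}=0$. \qed

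\section{Proof of Corollary~\ref{cor:free}}

Only the last paragraph of Appendix~\ref{app:main} changes. From $g<\epsilon$ and $n\le2\lambda/\epsilon^2$ we get $gn\le\sqrt{2\lambda n}$. Since $n+r_1+r_2\le T$, the first inequality in \eqref{eq:inner} and Cauchy--Schwarz give
\[
gn+S_1+S_2\le\sqrt{2\lambda n}+2\sqrt{\lambda r_1}+2\sqrt{\lambda r_2}
\le\sqrt{10\lambda T}\le9\sqrt{T\log(\sqrt2T)} ,
\]
as required. \qed

\end{document}
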